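# Sparse Linear Programs for Global Planning: Exact Approximation Factors and Log-Concave Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the optimal Q-function of a large discounted Markov decision process can be recovered from a few core state-action pairs. Neu and Okolo bounded the weighted $L_1$ error of their reduced linear program by $4\varepsilon/(1-\gamma)^2$, where $\varepsilon$ is the distance from $Q^*$ to the span of $d$ features. We show that the exact worst-case error of that program is $(4+2\gamma)\varepsilon/(1-\gamma)$. We then give a method whose *uniform* error is at most $\big(1+\frac{2d}{d+1}\frac{1+\gamma}{1-\gamma}\big)\varepsilon$. For every $d$ and $\gamma$, no method that computes a linear Q-function from the same data does better.

The guarantee extends to models in which $Q^*$ is a known nonlinear link applied to a linear function, with no Bellman closure assumption. We characterize the links for which this is possible: the derivative of the link must be log-concave. Thus a core set permits efficient planning with the logistic and probit links, while with the arctangent link any planner needs exponentially many queries in the worst case.

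**Keywords:** Markov decision processes, linear programming, planning, generalized linear function approximation

## 1. Introduction

Approximate linear programming reduces the number of variables in a planning problem by searching over the span of a few features (Schweitzer and Seidmann, 1985; De Farias and Van Roy, 2003). The number of constraints can also be reduced when all feature vectors lie in the convex hull of those of a small core set (Lakshminarayanan et al., 2017; Shariff and Szepesvári, 2020). This condition allows efficient planning when only the optimal value function is approximately realizable.

Neu and Okolo (2022) applied this reduction to the action-value program of Mehta and Meyn (2009), so that one parameter vector describes a policy at every state. Their main result, Proposition 5, states that the resulting Reduced Approximate Linear Program (RALP) satisfies

$$\|Q^*-Q_{\rm RALP}\|_{1,\xi_0}\le \frac{4\varepsilon}{(1-\gamma)^2}.$$

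Errors of the smaller order $\varepsilon/(1-\gamma)$ are known for state-value programs and for interpolation schemes (see Section 5). Two questions remain. What is the best guarantee that the core pairs can support? And does $Q^*$ have to be nearly linear at all?

We answer the first question exactly. The table lists the worst-case ratio of the error to $\varepsilon$.

| | weighted $L_1$ norm | supremum norm |
|---|---|---|
| RALP | $\frac{4+2\gamma}{1-\gamma}$ | $\infty$ |
| best method mapping the core data to a linear Q-function | $\frac{2}{1-\gamma}$ | $1+\frac{2d}{d+1}\cdot\frac{1+\gamma}{1-\gamma}$ |

Our main result, Proposition 4, proves the upper bounds in the second row for the larger family of models $Q^*\approx\sigma(\Phi\theta)/(1-\gamma)$. It requires $\sigma'$ to be log-concave, and replaces $\gamma$ in the bounds by an explicit $\beta<1$. The usual analysis of generalized linear models would give a contraction modulus of $\gamma\max\sigma'/\min\sigma'$, which exceeds one for every nonlinear link once the horizon is long. We avoid this loss by using the fact that a Bellman backup averages values.

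We also prove a converse. For every bounded link whose derivative is not log-concave, the core pairs do not determine $Q^*$ even when $\varepsilon=0$. Planning then requires exponentially many queries, wherever they are made.

## 2. Preliminaries

Consider an MDP $(\mathcal X,\mathcal A,r,P,\gamma)$ with finitely many states and actions and $\gamma\in(0,1)$. Write $\mathcal Z=\mathcal X\times\mathcal A$ and $H=1/(1-\gamma)$. Rewards lie in a known closed interval $R\subseteq[0,1]$. The *row* of a pair $z$ consists of $r(z)$ and $P(\cdot|z)$.

Let $(MQ)(x)=\max_aQ(x,a)$ and $T^*Q=r+\gamma PMQ$. The optimal Q-function $Q^*$ is the unique fixed point of $T^*$, and $V^*=MQ^*$. The entries of $Q^*/H$ lie in $R$. The *loss* of a policy $\pi$ is $(1-\gamma)\|V^*-V^\pi\|_\infty$. We use the standard telescoping identity

$$V^*(x)-V^\pi(x)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(V^*(x_t)-Q^*(x_t,a_t)\big)\,\Big|\,x_0=x\Big].\tag{1}$$

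For a distribution $\xi_0$ on $\mathcal Z$, we write $\|\cdot\|_{p,\xi_0}$ for the $L_p(\xi_0)$ norm. Scalar functions act on vectors entrywise, and $[\,\cdot\,]_J$ denotes clipping to an interval $J$.

## 3. A Sparse Linear Program for Generalized Linear Q-functions

Let $\varphi:\mathcal Z\to\mathbb R^d$ be a feature map, and let $\Phi$ be the matrix with rows $\varphi(z)$. A *link* is a twice continuously differentiable function $\sigma:\mathbb R\to\mathbb R$ with $\sigma'>0$. We approximate $Q^*$ by $Q_\theta=H\sigma(\Phi\theta)$.

**Assumption 1** *The vector $\mathbf 1$ lies in the column span of $\Phi$.*

**Assumption 2** *(Realizability) We have $Q^*=H\sigma(F^*)$ for a function $F^*$ with values in a known compact interval $J$. We write $\varepsilon=\min_\theta\|F^*-\Phi\theta\|_\infty$ and let $\theta^*$ be a minimizer.*

**Assumption 3** *(Core pairs) There are $m$ known pairs whose feature vectors contain every $\varphi(z)$ in their convex hull.*

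Let $\mathcal U$ select the core coordinates of a vector, and let $\widetilde\Phi=\mathcal U\Phi$. Assumption 3 says that $\Phi=\mathcal B\widetilde\Phi$ for a row-stochastic matrix $\mathcal B$. Any one row of $\mathcal B$ can be found by solving a feasibility LP in $m$ variables.

The *linear link* is $\sigma(u)=u/H$ with $J=[0,H]$. It gives $F^*=Q^*$ and $Q_\theta=\Phi\theta$, and the assumptions become those of Neu and Okolo (2022). Their RALP is

$$\text{minimize}_\theta\ \ \langle\xi_0,Q_\theta\rangle\qquad\text{subject to}\quad\mathcal UQ_\theta\ge\mathcal UT^*Q_\theta.\tag{2}$$

For other links we use the following condition.

**Assumption 4** *(Log-concave link) The function $\log\sigma'$ is concave on $J$, and*

$$\lambda=\min_{u\in J,\ \rho\in R}\Big\{1+\frac{\sigma''(u)\,(\rho-\sigma(u))}{\sigma'(u)^2}\Big\}>0.$$

Since $\sigma(J)$ meets $R$, we have $\lambda\le1$. We set

$$\beta=1-(1-\gamma)\lambda\in[\gamma,1),\qquad D_-=\min_J\sigma',\qquad D_+=\max_J\sigma'.$$

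It is convenient to work with $I=\sigma'\circ\sigma^{-1}$. Since $I'(\sigma(u))=\sigma''(u)/\sigma'(u)$, the function $I$ is concave exactly when $\sigma'$ is log-concave. With $y=\sigma(u)$, the expression defining $\lambda$ equals $\big(I(y)+I'(y)(\rho-y)\big)/I(y)$, whose numerator is a tangent line of $I$. The requirement $\lambda>0$ is therefore mild:

- For the linear link, $\lambda=1$ and $\beta=\gamma$.
- If $\sigma'$ is log-concave and $R\subseteq\sigma(J)$, the tangent at $\rho$ is at least $I(\rho)$, so $\lambda\ge D_-/D_+$.
- If $\sigma$ maps onto $(0,1)$ and $\sigma'$ is strictly log-concave, all tangents of $I$ are positive on $[0,1]$. Hence $\lambda>0$ for every $J$ and $R$. This covers the logistic and probit links. For the logistic link with $J=[-L,L]$ and $R=[0,1]$, we get $\lambda=e^{-L}$.

Define $\tau(y)=\sigma^{-1}([y]_{\sigma(J)})$ and

$$T_\sigma F=\tau\big((1-\gamma)r+\gamma P\sigma([MF]_J)\big).$$

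Our method first finds the vector $c\in\mathbb R^m$ satisfying

$$c=\mathcal UT_\sigma\mathcal Bc.\tag{3}$$

By Lemma 5 below, $c$ is unique and can be computed by iteration. The method then returns the parameter $\theta_{\rm LP}$ from an optimal solution of

$$\begin{aligned}\text{minimize}_{\theta,K,t}\quad&t\\ \text{subject to}\quad&K\widetilde\Phi=\widetilde\Phi,\qquad Kc=\widetilde\Phi\theta,\\ &\textstyle\sum_j|K_{ij}|\le t\quad(i=1,\dots,m),\end{aligned}\tag{4}$$

where $K\in\mathbb R^{m\times m}$. This is a linear program with $O(m^2+md)$ variables and constraints. If only the weighted error matters, we instead return a minimizer $\theta_{\rm LS}$ of $\|\Phi\theta-\mathcal Bc\|_{2,\xi_0}$. Neither version needs to know $\varepsilon$.

We call a possibly randomized method *core-based* if it returns a parameter $\theta$ and reads no rows other than those of the core pairs. It may use the whole feature map. The RALP and both of our methods are core-based. The *approximation factor* of a method is the least $C$ such that its expected error is at most $C\varepsilon$ on every problem.

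## 4. Approximation Error Bounds

Section 4.1 treats the linear link, giving the exact factor of the RALP and lower bounds for all core-based methods. Section 4.2 proves the main result, which attains these lower bounds and covers nonlinear links. Section 4.3 shows that log-concavity is necessary.

### 4.1 The linear link

Throughout this subsection, $k=(1+\gamma)\varepsilon/(1-\gamma)$.

**Proposition 1** *Under Assumptions 1–3 with the linear link, program (2) has an optimal solution, and every optimal solution satisfies*

$$\|Q^*-Q_{\rm RALP}\|_{1,\xi_0}\le\frac{4+2\gamma}{1-\gamma}\,\varepsilon.$$

*For every $\gamma$ this factor is the smallest possible, even with $d=2$ and $m=3$. In the supremum norm, the RALP has no finite approximation factor.*

**Proposition 2** *Fix $d\ge1$ and $\gamma$. Over problems satisfying Assumptions 2 and 3 with the linear link, every core-based method has approximation factor at least*

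$$\frac2{1-\gamma}\ \text{ in }\|\cdot\|_{1,\xi_0}\qquad\text{and}\qquad1+\frac{2d}{d+1}\cdot\frac{1+\gamma}{1-\gamma}\ \text{ in }\|\cdot\|_\infty.$$

*If Assumption 1 is also imposed, the first bound still holds for all $d$, and the second for all odd $d$.*

The lower bounds in both propositions use the same family of examples.

**Definition 3** *Take vectors $\varphi_1,\dots,\varphi_m$, and let $W\subseteq\mathbb R^m$ be the column span of the matrix with these rows. For $w\in W$ and $\rho\in\{\pm1\}^m$, the MDP $\mathcal G(w,\rho)$ has one action and states $x_j,y_j$, both with feature vector $\varphi_j$. The states $x_j$ form the core. State $x_j$ moves to $y_j$, which is absorbing. The rewards are*

$$r(x_j)=(1-\gamma)(w_j+k\rho_j),\qquad r(y_j)=(1-\gamma)(w_j-\varepsilon\rho_j).$$

In this MDP, $Q^*(y_j)=w_j-\varepsilon\rho_j$ and $Q^*(x_j)=w_j+\varepsilon\rho_j$. Since $x_j$ and $y_j$ share their features, the best approximation error is exactly $\varepsilon$. The core rows depend only on $w+k\rho$. In each use below, $w$ tends to a point of $(0,H)^m$ as $\varepsilon\to0$, so the rewards lie in $[0,1]$ for small $\varepsilon$.

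**Proof of Proposition 1** We have $\|T^*Q_{\theta^*}-Q_{\theta^*}\|_\infty\le(1+\gamma)\varepsilon=(1-\gamma)k$. Hence $Q_{\theta^*}+k\mathbf 1$ is feasible, as in De Farias and Van Roy (2003).

Let $\theta$ be feasible and put $f=Q_\theta-Q_{\theta^*}$. By Assumption 3, $f$ attains its minimum at some core pair $z$. The constraint at $z$ gives

$$\min f\ge(T^*Q_\theta-Q_{\theta^*})(z)\ge\gamma\min f-(1-\gamma)k,$$

so $f\ge-k$. The feasible set is a nonempty polyhedron on which the objective is bounded below, so an optimum exists. At an optimum, $\langle\xi_0,f\rangle\le k$. Since $|f|\le f+2k$, it follows that $\|f\|_{1,\xi_0}\le3k$. The error is thus at most $\varepsilon+3k=(4+2\gamma)\varepsilon/(1-\gamma)$.

For tightness, fix $\delta\in(0,1)$. Use Definition 3 with features $(1,0),(1,\delta),(1,1)$, with $w=(H/2)\mathbf 1$ and $\rho=(-1,1,-1)$. Put $\delta'=\delta(1-\delta)$, and let $\xi_0$ have mass $1-\delta'$ at $y_1$ and mass $\delta'$ at $x_3$.

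View $f$ as an affine function of the second feature. The constraints are $f(0)\ge-k$, $f(\delta)\ge k$ and $f(1)\ge-k$. Up to a constant, the objective is $f(\delta')=\delta f(0)+(1-\delta)f(\delta)$. The unique optimum therefore has $f(0)=-k$, $f(\delta)=k$ and $f(1)=(2/\delta-1)k$. Its weighted error is

$$\varepsilon+(1-\delta')k+\delta'(2/\delta-1)k,$$

which tends to $\varepsilon+3k$ as $\delta\to0$. Its error at $x_3$ tends to infinity. ■

**Proof of Proposition 2** For the first bound, take $m=d$ and $W=\mathbb R^d$. Consider the two MDPs with $\rho=\pm\mathbf 1$ and $w=(H/2)\mathbf 1-k\rho$. They have the same core rows, and their values at $y_1$ differ by $2(k+\varepsilon)$. If $\xi_0$ is concentrated at $y_1$, the expected error on one of them is at least $k+\varepsilon=2\varepsilon/(1-\gamma)$.

For the second bound, take $m=d+1$ and a vector $s\in\{\pm1\}^m$ containing both signs. Let $W=s^\perp$, which contains some $w^0\in(0,H)^m$. If $d$ is odd, choose $s$ with zero sum, so that $\mathbf 1\in W$. For $i=1,\dots,m$, put

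$$w^i=w^0+2k(s_ie_i-s/m)\in W,\qquad\rho^i=s-2s_ie_i.$$

The vector $w^i+k\rho^i=w^0+k(1-2/m)s$ does not depend on $i$. So the MDPs $\mathcal G(w^i,\rho^i)$ have the same core rows, and the method's output $\widehat w=\widetilde\Phi\theta\in W$ has the same law in all of them. Write $Q_i^*$ for their optimal Q-functions. Since $\langle s,\widehat w-w^0\rangle=0$,

$$\frac1m\sum_{i=1}^ms_i\big(Q_i^*(y_i)-\widehat w_i\big)=2k\Big(1-\frac1m\Big)+\varepsilon=\varepsilon+\frac{2d}{d+1}\,k.$$

The expected uniform error is therefore at least this large for some $i$. ■

### 4.2 Log-concave links

We now state the main result. It does not need Assumption 1.

**Proposition 4** *Under Assumptions 2–4,*

$$\|F^*-\Phi\theta_{\rm LP}\|_\infty\le\Big(1+\frac{2d}{d+1}\cdot\frac{1+\beta}{1-\beta}\Big)\varepsilon\le\frac{4\varepsilon}{\lambda(1-\gamma)}\tag{5}$$

*and*

$$\|F^*-\Phi\theta_{\rm LS}\|_{1,\xi_0}\le\frac{2\varepsilon}{\lambda(1-\gamma)}.\tag{6}$$

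*For the linear link, the first bound in (5) and the bound (6) equal the lower bounds of Proposition 2.*

The nonlinear case cannot be recovered from the linear one by adding features. Suppose that Assumption 1 holds and that a linear space contains every $\sigma(\Phi\theta)$. Differentiate twice in $\theta$ at a point where $\Phi\theta=u\mathbf 1$ and $\sigma''(u)\ne0$. This shows that the space contains every quadratic polynomial in $\varphi$, and in particular $\|\varphi(\cdot)-\varphi(z)\|_2^2$ for each $z$. Each of these functions must attain its minimum on the core. A core set for the enlarged space therefore needs a pair for every distinct feature vector.

The proof uses two lemmas. The first shows that the Bellman operator remains a contraction on the scale of $F^*$.

**Lemma 5** *Under Assumption 4, $T_\sigma$ is a $\beta$-contraction in $\|\cdot\|_\infty$ for every transition kernel and all rewards in $R$. Under Assumption 2, $T_\sigma F^*=F^*$.*

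**Proof** Since $\sigma$ is increasing, $\sigma(MF^*)=V^*/H$. The second claim is then the Bellman equation divided by $H$.

For the first claim, fix $F^0,F^1$ and a pair $z$, and put $\Delta=\|F^1-F^0\|_\infty$. For $s\in[0,1]$, let

$$v^s=(1-s)[MF^0]_J+s[MF^1]_J,\qquad y(s)=(1-\gamma)r(z)+\gamma\,\mathbb E\,\sigma(v^s(x')),$$

where $x'\sim P(\cdot|z)$. Then $v^s$ takes values in $J$, and $\|v^1-v^0\|_\infty\le\Delta$.

Suppose that $y=y(s)$ lies in $\sigma(J)$. The definition of $y$ gives $\gamma\big(\mathbb E\,\sigma(v^s)-y\big)=(1-\gamma)(y-r(z))$. Bounding the concave function $I$ by its tangent at $y$, we obtain

$$\begin{aligned}\gamma\,\mathbb E\,\sigma'(v^s)=\gamma\,\mathbb E\,I(\sigma(v^s))&\le\gamma I(y)+\gamma I'(y)\big(\mathbb E\,\sigma(v^s)-y\big)\\ &=I(y)-(1-\gamma)\big(I(y)+I'(y)(r(z)-y)\big)\\ &\le\beta I(y).\end{aligned}$$

Hence $|y'(s)|\le\beta I(y)\Delta$. The one-sided derivatives of $\tau$ at $y$ lie in $[0,1/I(y)]$. If instead $y(s)\notin\sigma(J)$, then $\tau\circ y$ is constant near $s$.

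In both cases the derivative of the Lipschitz function $\tau\circ y$, where it exists, is at most $\beta\Delta$ in absolute value. Integrating over $[0,1]$ gives $|T_\sigma F^1(z)-T_\sigma F^0(z)|\le\beta\Delta$. ■

**Lemma 6** *For every $c\in\mathbb R^m$, program (4) has optimal value at most $2d/(d+1)$, and its solution satisfies*

$$\|\Phi\theta_{\rm LP}-\Phi\theta\|_\infty\le\frac{2d}{d+1}\,\|c-\widetilde\Phi\theta\|_\infty\qquad\text{for all }\theta.$$

**Proof** We use the theorem of Bohnenblust (1938): in a real normed space of dimension $n$, every subspace of dimension $n-1$ is the range of a linear projection of norm at most $2-2/n$.

Let $W$ be the column span of $\widetilde\Phi$. If $c\in W$, the identity matrix is feasible with $t=1$. Otherwise, apply the theorem to $W+\mathbb Rc$ with the supremum norm. This space has dimension at most $d+1$, so it has a projection onto $W$ of norm at most $2d/(d+1)$. By the Hahn–Banach theorem, each coordinate of the projection extends to a functional on $\mathbb R^m$ with $\ell_1$ norm at most $2d/(d+1)$. These functionals are the rows of a feasible $K$.

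For an optimal $K$, the constraints give $\Phi(\theta_{\rm LP}-\theta)=\mathcal BK(c-\widetilde\Phi\theta)$. The claim follows because $\mathcal B$ is stochastic. ■

**Proof of Proposition 4** Let $e=\|c-\widetilde\Phi\theta^*\|_\infty$. Then $\|\mathcal Bc-\Phi\theta^*\|_\infty\le e$, and so $\|\mathcal Bc-F^*\|_\infty\le e+\varepsilon$. By (3) and Lemma 5,

$$e\le\|\mathcal UT_\sigma\mathcal Bc-\mathcal UT_\sigma F^*\|_\infty+\|\mathcal UF^*-\widetilde\Phi\theta^*\|_\infty\le\beta(e+\varepsilon)+\varepsilon.\tag{7}$$

Thus $e\le(1+\beta)\varepsilon/(1-\beta)$. Lemma 6 with $\theta=\theta^*$ and the triangle inequality give the first bound in (5). That bound is at most $(3+\beta)\varepsilon/(1-\beta)$, which gives the second.

Orthogonal projection in $L_2(\xi_0)$ is nonexpansive and fixes $\Phi\theta^*$, so $\|\Phi\theta_{\rm LS}-\Phi\theta^*\|_{2,\xi_0}\le e$. The left side of (6) is therefore at most $e+\varepsilon\le2\varepsilon/(1-\beta)$. ■

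The method can also be run from samples, and it then yields a global policy. Let $C$ denote the factor in parentheses in (5).

**Corollary 7** *Suppose that Assumptions 2–4 hold, and let $\eta>0$ and $p\in(0,1)$. Replace each core row by its empirical version from*

$$n\ge\frac{8\log(2m/p)}{D_-^2(1-\beta)^2\eta^2}$$

*simulator calls. Starting in $J^m$, iterate (3) at least $\log(4|J|/\eta)/(1-\beta)$ times, and solve (4) with the last iterate. With probability at least $1-p$,*

$$\|F^*-\Phi\theta_{\rm LP}\|_\infty\le C\varepsilon+\eta,$$

*and the policy that is greedy for $\Phi\theta_{\rm LP}$ has loss at most $2HD_+(C\varepsilon+\eta)$.*

The proof is in Appendix A.1. At most $mn|\mathcal A|$ rows of $\mathcal B$ are needed, so the computation does not depend on the number of states. We have not optimized the sample size.

The factor $1/\lambda$ in Proposition 4 cannot be removed. Appendix A.2 shows that (6) is optimal for the logistic link up to a factor of $\gamma$.

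**Proposition 8** *Let $\sigma$ be the logistic link, $R=[0,1]$ and $J=[-L,L]$, where $\sigma(-L)<\gamma/2$. Over problems satisfying Assumptions 1–3, every core-based method has approximation factor at least $2\gamma/(\lambda(1-\gamma))$ in both norms.*

### 4.3 Links that are not log-concave

The next result applies to every planner, including one that chooses rows adaptively and reads them exactly.

**Proposition 9** *Let $\sigma:\mathbb R\to(0,1)$ be a link whose derivative is not log-concave. There are a compact interval $J$ and constants $\eta_0>0$ and $\gamma_0<1$, depending only on $\sigma$, with the following property.*

*Let $\gamma\ge\gamma_0$ and $N=\lfloor e^{n/256}\rfloor\ge12H$. Then there are $N$ MDPs with $N$ actions and rewards in $\sigma(J)$, sharing their features, their core set and a distribution $\xi_0$, such that:*

1. *Assumptions 1–3 hold with $d=n+2$, $m=2n+2$ and $\varepsilon=0$.*
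2. *All the MDPs have the same core rows.*
3. *Suppose a planner reads at most $N/4$ rows and returns a function $\widehat Q$ and a policy $\pi$. On one of the MDPs, with probability at least $1/2$, both $\|Q^*-\widehat Q\|_{1,\xi_0}$ and the loss of $\pi$ are at least $\eta_0$.*

**Proof sketch** Since $I$ is not concave, some value $\sigma(u_0)$ is the average of two values at which the link is, on average, steeper. We place the informative core pairs at level $u_0$ and their successors at the two other levels. The successors can then reproduce the dependence of the core values on $\theta$ with strictly shorter feature vectors.

This leaves room inside the convex hull for a set of nearly orthogonal action features, one for each candidate parameter. Each candidate has its own greedy action, so one transition distribution can be tuned to satisfy the Bellman equation for many candidates at once. Only the rows of one hidden action reveal the true parameter. Appendix A.3 gives the full proof. ■

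Together, the upper and lower bounds characterize the links for which a core set suffices.

**Corollary 10** *Let $\sigma:\mathbb R\to(0,1)$ be a link, and consider problems satisfying Assumptions 1–3 with $R=\sigma(J)$. The following are equivalent.*

1. *The derivative $\sigma'$ is log-concave.*
2. *For every compact $J$ and every $\gamma$, some core-based method has a finite approximation factor.*
3. *For every compact $J$, every $\gamma$ and every $\eta>0$, some planner achieves loss below $\eta$ with probability at least $2/3$ whenever $\varepsilon=0$, using a number of simulator calls polynomial in $d$ and $m$.*

**Proof** If statement 1 holds, then $\lambda\ge D_-/D_+$. Proposition 4 and Corollary 7 then give statements 2 and 3. If statement 1 fails, apply Proposition 9 with $n$ large. It rules out statement 2, since a finite factor forces zero error when $\varepsilon=0$. It also rules out statement 3, since a simulator call can be answered by reading one row. ■

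## 5. Related work

De Farias and Van Roy (2003) proved the weighted error bound $2\varepsilon/(1-\gamma)$ for the approximate LP with all of its constraints. Lakshminarayanan et al. (2017) obtained the same order for state-value functions after constraint selection. Shariff and Szepesvári (2020) obtained error $10\gamma\varepsilon/(1-\gamma)$ at a given planning state. Our setting and program (2) are those of Neu and Okolo (2022). Their later primal-dual planner (Neu and Okolo, 2023) is global and sample-based, but its guarantee involves the inherent Bellman error and the realizability of policy value functions.

For the linear link, equation (3) is the classical interpolation scheme of Gordon (1995) and Tsitsiklis and Van Roy (1996), which Zanette et al. (2019) studied with anchor points. The argument in (7), and the resulting error $2\varepsilon/(1-\gamma)$ for the interpolant $\mathcal Bc$, are standard in that literature. The interpolant generally lies outside the span of the features, so the uniform lower bound of Proposition 2 does not apply to it. In the linear case we claim the exact factors and program (4) as new, but not the order $1/(1-\gamma)$. Amortila et al. (2023) studied optimal approximation factors for off-policy evaluation, also using small examples in which states share features.

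Wang et al. (2019) analyzed generalized linear Q-functions under a closure assumption on the function class. Pohlen et al. (2018) used a transformed Bellman operator with the expectation outside the transformation, which in general changes the fixed point in stochastic MDPs. The closest antecedent of Lemma 5 is in utility theory. Log-concavity of $\sigma'$ is increasing absolute risk aversion in the sense of Pratt (1964), and Marinacci and Montrucchio (2010) used this property of certainty equivalents to prove uniqueness of recursive utilities. We are not aware of an earlier application to planning with core sets, or of a converse such as Proposition 9.

The device of hiding one action among exponentially many nearly orthogonal ones comes from the lower bounds of Weisz et al. (2021) and Wang et al. (2021) for linear $Q^*$. Those bounds do not provide the planner with a small core set. Our instances have one of size $O(d)$, and their hardness comes from the link.

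## 6. Conclusion

We determined the exact approximation factor of the RALP and of the best core-based method for linear Q-functions. We extended the guarantees to generalized linear models, and showed that log-concavity of the link's derivative is the exact condition under which a core set suffices.

Two limitations remain. The exact constants concern methods that read only the core rows, and reading other rows may lower them. The exponential lower bound uses exponentially many actions, and we do not know whether it holds with a fixed number of actions.

## Appendix A. Remaining Proofs

### A.1 Proof of Corollary 7

Let $\widehat T_\sigma$ be the operator built from the empirical rows. By Lemma 5 it is a $\beta$-contraction. At a core pair $z$, the samples of $(1-\gamma)r+\gamma V^*(x')/H$ lie in $[0,1]$ and have mean $\sigma(F^*(z))$. The function $\tau$ is $1/D_-$-Lipschitz. Hoeffding's inequality and a union bound therefore give, with probability at least $1-p$,

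$$\|\mathcal U(\widehat T_\sigma F^*-F^*)\|_\infty\le\frac1{D_-}\sqrt{\frac{\log(2m/p)}{2n}}\le\frac{(1-\beta)\eta}4.$$

Let $e_j$ be the uniform distance from the $j$th iterate to $\widetilde\Phi\theta^*$. As in (7),

$$e_{j+1}\le\beta e_j+(1+\beta)\varepsilon+(1-\beta)\eta/4,\qquad e_0\le|J|+\varepsilon.$$

By induction,

$$e_j\le\beta^j|J|+\frac{1+\beta}{1-\beta}\,\varepsilon+\frac\eta4.$$

At the last iterate, $\beta^j|J|\le\eta/4$. Lemma 6 now gives the error bound $C\varepsilon+\eta$.

A greedy action $a$ at $x$ then satisfies $MF^*(x)-F^*(x,a)\le2(C\varepsilon+\eta)$. Hence $V^*(x)-Q^*(x,a)\le2HD_+(C\varepsilon+\eta)$, and (1) gives the loss bound. ■

### A.2 Proof of Proposition 8

Choose $L_0<L$ with $q=\sigma(-L_0)<\gamma/2$, and define $L_1\in(0,L_0)$ by $\sigma(-L_1)=q/\gamma$. The MDP has one action and four states:

- The core states $x_\pm$ have features $(1,\pm L_0)$ and rewards $r(x_-)=0$, $r(x_+)=1$. State $x_\pm$ moves to $y_\pm$.
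- The states $y_\pm$ have features $(1,\pm L_1)$. They are absorbing, with rewards $\sigma(\pm L_1+s)$ for a small real number $s$.

Then $F^*(y_\pm)=\pm L_1+s$. Using $\sigma(-u)=1-\sigma(u)$ and expanding the Bellman equation at $s=0$, we obtain $F^*(x_\pm)=\pm L_0+\beta's+O(s^2)$, where

$$\beta'=\frac{\gamma\sigma'(L_1)}{\sigma'(L_0)}=\frac{1-q/\gamma}{1-q}=1-\frac{1-\gamma}\gamma\,e^{-L_0}.$$

Assumptions 1–3 hold for small $s$. The parameter $\theta=((1+\beta')s/2,\,1)$ shows that $\varepsilon\le(1-\beta')|s|/2+O(s^2)$.

The instances $s$ and $-s$ have the same core rows. On one of them, the expected error at $y_-$ is at least $|s|$. Concentrate $\xi_0$ at $y_-$ and let $s\to0$. The approximation factor is then at least $2/(1-\beta')=2\gamma e^{L_0}/(1-\gamma)$. Finally, let $L_0\uparrow L$ and recall that $\lambda=e^{-L}$. ■

### A.3 Proof of Proposition 9

**Constants.** The function $I$ is continuous and not concave, so it is not midpoint concave. Hence there are $u_1<u_0<u_2$ and $\alpha\in(0,1)$ with

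$$\sigma(u_0)=\frac{\sigma(u_1)+\sigma(u_2)}2,\qquad\sigma'(u_0)=\alpha\,\frac{\sigma'(u_1)+\sigma'(u_2)}2.\tag{8}$$

Set

$$h=\frac{1-\alpha}2,\qquad L=\frac{u_2-u_1+1}h,\qquad J=[u_0-L,u_0+L].$$

Choose $\kappa\in(0,1]$ with $\kappa\sigma'(u_\ell)\le\sigma(u_\ell)-\sigma(u_\ell-1)$ for $\ell=1,2$, and put

$$\delta=\kappa(1-\gamma),\qquad\eta_0=\frac{3\kappa hD_-}{16}.$$

We take $\gamma\ge1/2$. All constants in $O(\cdot)$ below depend only on $\sigma$ and these fixed choices, and not on $n$ or $\gamma$. In particular, $1/\gamma=1+O(\delta)$.

**Actions.** Let $\mathcal A\subset\{\pm1\}^n$ consist of $N$ vectors with $|\langle a,w\rangle|\le n/8$ for all distinct $a,w\in\mathcal A$. Such a set exists. Two independent uniform sign vectors violate the condition with probability at most $2e^{-n/128}$, and $N(N-1)e^{-n/128}<1$.

**States and features.** Feature vectors have the form $(1,u,v)$ with $u\in\mathbb R$ and $v\in\mathbb R^n$. Let $\mathcal E=\{\pm e_1,\dots,\pm e_n\}$. There are three kinds of states:

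- Two *poles*, with features $(1,u_0\pm L,0)$ for every action.
- The *outer* states $e\in\mathcal E$, with features $(1,u_0,e)$ for every action.
- The *inner* states $(\ell,e,b)$, where $\ell\in\{1,2\}$, $e\in\mathcal E$ and $b\in\{\pm1\}^{\mathcal A}$. Action $a$ at such a state has features

$$\big(1,\ \ u_\ell+\delta h(b_a/4-1),\ \ \alpha e+ha/n\big).$$

The core contains one pair at each pole and each outer state. The convex hull of its features is

$$\{(1,u,v):|u-u_0|/L+\|v\|_1\le1\}.$$

Inner features satisfy $\|v\|_1\le\alpha+h=1-h$ and $|u-u_0|\le u_2-u_1+1=hL$. So Assumptions 1 and 3 hold.

**Candidate value functions.** For $w\in\mathcal A$, let $\theta_w=(0,1,\delta w)$, $F_w=\Phi\theta_w$ and $q_w=\sigma(F_w)$. The values of $F_w$ lie in $J$ on the core, and hence everywhere. Write $s=\langle e,w\rangle\in\{\pm1\}$. At an inner pair,

$$F_w((\ell,e,b),a)=u_\ell+\delta\Big[\alpha s+h\Big(\frac{b_a}4-1+\frac{\langle a,w\rangle}n\Big)\Big].\tag{9}$$

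The expression in round brackets equals $b_w/4\ge-1/4$ if $a=w$, and is at most $-5/8$ otherwise. Thus $w$ is the greedy action, with a gap of at least $3\delta h/8$ in $F_w$. It follows that $(Mq_w)(\ell,e,b)$ depends on $b$ only through $b_w$. Its two possible values are

$$v^\pm_{\ell,s}=\sigma\big(u_\ell+\delta(\alpha s\pm h/4)\big)=\sigma(u_\ell)+\delta\sigma'(u_\ell)(\alpha s\pm h/4)+O(\delta^2).\tag{10}$$

**Default rows.** We first define an MDP $\mathcal M_0$ that does not depend on the true parameter. The poles are absorbing, with rewards $\sigma(u_0\pm L)$. Every $q_w$ satisfies the normalized Bellman equation $q=(1-\gamma)r+\gamma PMq$ there.

At any other pair $z$, that equation requires the expected value of $Mq_w$ at the next state to equal

$$g_w(z)=\frac{q_w(z)-(1-\gamma)r(z)}\gamma.$$

For an inner pair $z=((\ell,e,b),a)$, set

$$r(z)=\sigma(u_\ell)+\kappa h\sigma'(u_\ell)(b_a/4-1).$$

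Since $5h/4\le1$, this reward lies in $[\sigma(u_\ell-1),\sigma(u_\ell)]\subset\sigma(J)$. Expanding $q_w(z)$ using (9), the terms containing $b_a/4-1$ cancel, and

$$g_w(z)=\sigma(u_\ell)+\delta\sigma'(u_\ell)\big(\alpha s+h\langle a,w\rangle/n\big)+O(\delta^2).$$

For $w\ne a$ we have $|\langle a,w\rangle/n|\le1/8$. Comparing with (10), we get $v^-_{\ell,s}\le g_w(z)\le v^+_{\ell,s}$ once $\gamma$ exceeds a threshold depending only on $\sigma$. For each $w\ne a$, choose $p_w\in[0,1]$ such that

$$g_w(z)=p_wv^+_{\ell,s}+(1-p_w)v^-_{\ell,s},$$

and set $p_a=1/2$. Let the next state be $(\ell,e,b')$, where the bits of $b'$ are independent and $\Pr(b'_w=1)=p_w$. This one row satisfies the Bellman equation of $q_w$ for every $w\ne a$.

For a pair $z$ at an outer state $e$, set $r(z)=\sigma(u_0)$. Then

$$g_w(z)=\sigma(u_0)+\delta\sigma'(u_0)s+O(\delta^2).$$

By (8) and (10),

$$\frac{v^\pm_{1,s}+v^\pm_{2,s}}2=\sigma(u_0)+\delta\sigma'(u_0)\Big(s\pm\frac h{4\alpha}\Big)+O(\delta^2).$$

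So $g_w(z)$ lies between these two averages for every $w$, again once $\gamma$ exceeds a threshold depending only on $\sigma$. Let $\gamma_0$ be the largest of the two thresholds and $1/2$. Choose $p_w$ so that the mixture of the two averages with weights $p_w$ and $1-p_w$ equals $g_w(z)$. Let the next state be $(\ell,e,b')$, where $\ell$ is uniform on $\{1,2\}$ and $b'$ is drawn independently as above. This row satisfies the Bellman equation of every $q_w$.

**The hard MDPs.** Obtain $\mathcal M_w$ from $\mathcal M_0$ by changing only the rows $(x,w)$ with $x$ an inner state. Each becomes a self-loop with reward $q_w(x,w)=(Mq_w)(x)\in\sigma(J)$. Now $q_w$ satisfies the Bellman equation at every pair of $\mathcal M_w$. Its optimal Q-function is therefore $Q_w^*=Hq_w$, and $\varepsilon=0$. No core row has changed. This proves claims 1 and 2.

**The lower bound.** Let $\xi_0$ be uniform on the outer core pairs. Fix the planner's random seed and run it on $\mathcal M_0$, obtaining $\widehat Q$ and $\pi$. At most $N/4$ actions occur in the rows it reads. For every other $w$, its run on $\mathcal M_w$ is identical.

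Distinct $w,w'\in\mathcal A$ differ in at least $7n/16$ coordinates. Therefore

$$\|Q_w^*-Q_{w'}^*\|_{1,\xi_0}\ge\frac7{16}\cdot2\delta HD_-=\frac78\,\kappa D_-\ge2\eta_0.$$

So $\|Q_w^*-\widehat Q\|_{1,\xi_0}<\eta_0$ holds for at most one $w$.

Now start $\pi$ at a fixed inner state, from which only inner states can be reached. Let $t_w$ be the first time it plays $w$, with $t_w=\infty$ if it never does. The law of $t_w$ is the same in $\mathcal M_w$ as in $\mathcal M_0$. In $\mathcal M_w$, every action taken before $t_w$ satisfies

$$V^*(x_t)-Q^*(x_t,a_t)\ge HD_-\cdot\frac{3\delta h}8=2\eta_0.$$

By (1), the loss of $\pi$ in $\mathcal M_w$ is at least $2\eta_0(1-\mathbb E_0\gamma^{t_w})$, where $\mathbb E_0$ is expectation in $\mathcal M_0$. On any trajectory the finite times $t_w$ are distinct, so $\sum_w\mathbb E_0\gamma^{t_w}\le H$. Hence the loss is below $\eta_0$ for at most $2H$ values of $w$.

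For each seed we have excluded at most $N/4+1+2H\le N/2$ values of $w$. On all the others, both the error and the loss are at least $\eta_0$. Averaging over the seed gives one $w$ for which this happens with probability at least $1/2$. This proves claim 3. ■
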